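# What the centres estimate: centre-augmented Cox regression with many more biomarkers than patients per cluster

Claude

*Autonomous unpublished manuscript*

**Abstract:** The DCAF method of He, Tu, Liu and Zhou gives each cluster of patients its own Cox coefficients and pulls them toward $K$ subgroup centres by a smooth power-mean penalty of weight $\lambda$. We ask what the centres estimate when the number $p$ of inactive biomarkers is much larger than the diverging cluster size. We study the global maximizer under the cluster-level penalty, with the centres confined to a bounded set on the true support. For $\lambda$ of order $p$ and independent censoring, we derive the limit of the criterion. In this limit the power mean becomes a hard minimum, the Cox loss is replaced by another loss, and coinciding centres earn a bonus. For two close subgroups and bounded active covariates, we find the sharp value of $\lambda$ below which the centres merge, however many clusters are observed. For uncensored data with Gaussian active biomarkers and effects of equal strength, centres that stay apart strictly exaggerate every log hazard ratio that is not zero. With $K$ correctly specified, consistency is restored when $\lambda/p\to\infty$.

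**Key words and phrases:** Centre-augmented penalty, Clustered survival data, High dimensional biomarkers, Subgroup analysis, Transformation model.

## 1. Introduction

Multi-centre trials often measure more biomarkers than any one hospital has patients, so that subgroup analysis must share information across hospitals. Pairwise fusion penalties do this by comparing all pairs of coefficient vectors (Ma and Huang, 2017). Centre-augmented penalties compare each vector with a few subgroup centres (He et al., 2023). For clustered survival data, He, Tu, Liu and Zhou (2025) proposed the DCAF method, which replaces the distance to the nearest centre by a power mean of the distances to all centres, following Zhang et al. (1999) and Xu and Lange (2019). Their theory concerns a local solution near the truth, and their simulations include 15 patients per cluster with 50 or 100 biomarkers.

The power-mean penalty is quadratic near each centre, so it shrinks coefficients without fusing them. With many biomarkers, a very small departure from a centre can move the risk score of every patient in the cluster separately. The cost of such a departure also depends on how many centres sit at that location. It is therefore unclear what the fitted centres estimate.

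Parts of this mechanism are familiar. Many weak predictors act like a ridge term (Bartlett et al., 2020), and penalized case-specific parameters modify a loss function (Lee et al., 2012). Ridge-penalized partial likelihood is also used to fit log-normal frailties (Ripatti and Palmgren, 2000). The closest work on the Cox model is that of Zhang et al. (2022), who describe the upward bias of the unpenalized estimator, and Massa and Coolen (2024), whose replica equations for convex penalties contain the Moreau envelope used below. Both treat one population with dimension proportional to the total sample size. Coincident centres are known in fuzzy $c$-means for observed points (Yu et al., 2004; Winkler et al., 2011). To our knowledge, no limit theory is available for a nonconvex centre-augmented likelihood whose clusters are too small to estimate their own coefficients.

We provide one, under conditions (C1)–(C3) below, and our contributions are fourfold. *First*, we identify the limit of the criterion when $\lambda\asymp p$. It is discontinuous in the centres and jumps upward where they coincide. *Second*, we locate the resulting merging transition, sharply for two close subgroups and by an explicit sufficient condition for uncensored data. *Third*, we prove consistency when $K$ is correct and $\lambda/p\to\infty$. *Fourth*, in an uncensored Gaussian model, we show that separated centres are inflated for every finite positive limit of $\lambda/p$ and every nonzero signal strength. The total sample size may be arbitrarily large compared with any power of $p$, so these effects are not caused by a shortage of clusters.

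Section 2 gives the model and the limiting criterion. Section 3 states the results, Section 4 works out two examples, and Section 5 discusses their scope. All proofs are in the Supplementary Materials that follow.

## 2. Model and Method

There are $n$ clusters of $m$ patients, and $N=nm$. Patient $j$ of cluster $i$ has covariates $x_{ij}=(v_{ij},\xi_{ij})$. The vector $v_{ij}\in\mathbb R^q$ has first coordinate 1 and contains the treatment and the active biomarkers. The vector $\xi_{ij}\in\mathbb R^p$ contains the inactive biomarkers. Cluster $i$ belongs to an unknown subgroup $z_i\in[K_0]$, and the failure time $T_{ij}$ has hazard
$$\lambda_0(t)\exp(\beta_{z_i}^\top v_{ij}).$$
We observe $\tilde T_{ij}=\min(T_{ij},C_{ij})$ and $\delta_{ij}=I(T_{ij}\le C_{ij})$.

Let $L(\theta)$ be the unnormalized log partial likelihood with predictors $\theta_i^\top x_{ij}$, where $\theta_i\in\mathbb R^{q+p}$. For $s<0$, let $(\hat\theta,\hat\alpha)$ be a global maximizer of
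$$L(\theta)-\lambda\sum_{i=1}^nM(\theta_i;\alpha),\qquad M(\theta_i;\alpha)=\Big(\frac1K\sum_{l=1}^K\|\theta_i-\alpha_l\|^{2s}\Big)^{1/s}.\tag{2.1}$$
This is the cluster-level part of the DCAF criterion. We omit the coefficients shared by all clusters and their penalty. We also replace the sparsity penalty on the centres by the constraint it is meant to achieve, namely (C3).

**(C1)** The triples $(v_{ij},\xi_{ij},C_{ij})$ are i.i.d. with independent components, and the failure times are independent given them. The vector $v$ is sub-Gaussian with $Evv^\top$ nonsingular. The entries of $\xi$ are i.i.d. from a fixed sub-Gaussian law with mean 0 and variance 1. Either $C>0$ has a continuous law or $C=\infty$. The baseline $\lambda_0$ is positive and locally integrable, with infinite integral.

**(C2)** $m\to\infty$ and $(m+\log n)/p\to0$. The proportion of clusters in subgroup $k$ tends to $\pi_k>0$. The quantities $q,K,K_0,s$ and the distinct vectors $\beta_k$ are fixed.

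**(C3)** The centres vanish on the inactive coordinates and range over $\mathcal A=\{\alpha\in(\mathbb R^q)^K:\max_l\|\alpha_l\|\le R\}$, where $R>\max_k\|\beta_k\|$.

With $D$ the number of events, define the normalized profile criterion
$$V_N(\alpha)=\frac1N\Big[\max_\theta\Big\{L(\theta)-\lambda\sum_iM(\theta_i;\alpha)\Big\}+(D-1)\log D-D\Big].$$
It is unchanged by a common shift of the intercepts of the centres.

### 2.1 The limiting criterion

Consider a generic patient whose subgroup $z$ is drawn from $\pi$, and write $E_k$ for expectation given $z=k$. Put $S=\beta_z^\top v$ and $\bar\delta=P(\delta=1)$. Let $F$ be the distribution function of $\tilde T$ given $\delta=1$, and let $U=F(\tilde T)$.

Let $\mathcal H$ be the set of nondecreasing integrable functions $H$ on $(0,1)$ whose almost-everywhere derivative satisfies $\log H'\in L^1$. Put $\operatorname{Ent}(H)=\int_0^1\log H'$, which is the differential entropy of the law with quantile function $H$. For $\tau>0$, define
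$$\rho_0(y,\delta)=e^y-\delta y,\qquad \rho_\tau(y,\delta)=\min_b\Big\{\rho_0(y+b,\delta)+\frac{b^2}{2\tau}\Big\}.$$
For $\tau\ge0$ and a predictor $\eta$, define
$$J_\tau(H,\eta)=\bar\delta\operatorname{Ent}(H)-E\rho_\tau\{H(U)+\eta,\delta\}.$$
Up to a constant, $J_0$ is the expected Cox log-likelihood with cumulative baseline hazard $\exp(H\circ F)$. We write $J^\circ$ for its value at the true parameters.

Let $\nu_l$ be the number of centres equal to $\alpha_l$, counting $\alpha_l$ itself. The limiting criterion is
$$V_\tau(\alpha)=\sup_{H\in\mathcal H}\Big[\bar\delta\operatorname{Ent}(H)-\sum_{k}\pi_k\min_{l}E_k\rho_{\tau_l}\{H(U)+\alpha_l^\top v,\delta\}\Big],\qquad \tau_l=\tau\Big(\frac{\nu_l}{K}\Big)^{1/|s|}.\tag{2.2}$$

## 3. Theoretical Properties

Conditions (C1)–(C3) are assumed throughout.

**Theorem 1.** *Suppose $p/(2\lambda)\to\tau\in(0,\infty)$. Then $V_N(\alpha)\to V_\tau(\alpha)$ in probability for each $\alpha\in\mathcal A$. The set of maximizers of $V_\tau$ on $\mathcal A$ is nonempty and compact, and the distance from $\hat\alpha$ to this set tends to zero in probability.*

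The limit assigns each subgroup to one centre by a hard minimum, and the exponent $s$ survives only in $\tau_l$. Since $\rho_\tau$ decreases in $\tau$, coinciding centres earn a bonus.

Without censoring, the bonus is a missing normalizing constant. Up to a constant, $J_\tau-\log Z(\tau)$ is then the expected log-likelihood of a transformation model with error density $e^{-\rho_\tau(\cdot,1)}/Z(\tau)$, where
$$Z(\tau)=e^{-\tau/2}+\sqrt{2\pi\tau}\;e^{1/(2\tau)-1}\,\Phi\Big(\frac{\tau-1}{\sqrt\tau}\Big).\tag{3.1}$$

We next determine when the bonus outweighs the subgroup structure. Let
$$\Gamma=J^\circ-\sup_{H,a}J_0(H,a^\top v)$$
be the expected log-likelihood lost per patient by fitting a single Cox model to all clusters.

**Theorem 2.** *(a) Let $K=K_0=2$ and let $v$ be bounded. Fix $\pi$, $\lambda_0$, the laws of $v$ and $C$, a vector $\beta$ with $\|\beta\|<R$, and $\varepsilon>0$. Put*
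$$\Gamma_c=\tfrac12\bar\delta\,(1-2^{1/s})\,\tau .$$
*There is $\varepsilon_0>0$ such that the following holds whenever $\tau$, $\|\beta_1-\beta\|$ and $\|\beta_2-\beta\|$ are below $\varepsilon_0$. If $\Gamma<(1-\varepsilon)\Gamma_c$, every maximizer of $V_\tau$ has $\alpha_1=\alpha_2$. If $\Gamma>(1+\varepsilon)\Gamma_c$, none does.*

*(b) Suppose there is no censoring and $K\ge2$. Let $\mathcal I$ be the mutual information between $T$ and $(v,z)$. For any $\tau>0$, if*
$$\mathcal I<\log\frac{Z(\tau)}{Z(K^{1/s}\tau)},$$
*then every maximizer of $V_\tau$ has two equal centres. Moreover, $\mathcal I\le ES+\log Ee^{-S}$.*

For two close subgroups, the critical tuning parameter is thus asymptotically
$$\lambda_c=\frac{\bar\delta\,(1-2^{1/s})\,p}{4\Gamma},$$
which involves neither $n$ nor $m$. A large enough penalty removes the problem.

**Theorem 3.** *If $K=K_0$ and $\lambda/p\to\infty$, then $\hat\alpha$ converges in probability to $(\beta_1,\dots,\beta_K)$, up to relabelling and a common intercept.*

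The last result shows that a large constant value of $\lambda/p$ is not enough.

**Theorem 4.** *Suppose there is no censoring, $K=K_0\ge1$, and $v=(1,u)$ with $u$ standard Gaussian. Let $\beta_k=(0,\gamma_k)$ with $\|\gamma_k\|=\kappa>0$ for all $k$. For each $\tau>0$ there is a number $c=c(K^{1/s}\tau,\kappa)$ with the following properties.*

*(a) $c>1$. Also, $c\to1$ as $\tau\to0$, and $\liminf_{\tau\to\infty}c/\sqrt\tau>0$.*

*(b) If $R>c\kappa$, every maximizer of $V_\tau$ either has two equal centres or, after relabelling, satisfies $\alpha_k=(t,c\gamma_k)$ for all $k$ and some $t$.*

*(c) For all sufficiently small $\tau$, only the second alternative occurs. If $p/(2\lambda)$ tends to such a $\tau$, assigning each $\hat\theta_i$ to its nearest fitted centre misclassifies a vanishing proportion of clusters, in probability.*

In this model, therefore, when $\lambda/p$ has a limit in $(0,\infty]$ and $R$ is large enough, the centres are consistent if and only if that limit is infinite. Even when the subgroups are recovered, a hazard ratio $h$ is reported as $h^c$.

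## 4. Examples

Both examples take $s=-1$, the value recommended for DCAF, with $K=K_0=2$ and $\pi_1=\pi_2=1/2$.

**Example 1 (two baseline risks).** Let $v$ be bounded, and let the subgroups differ only in their intercepts, by $d$. The usual second-order expansion gives $\Gamma\sim\bar\delta d^2/8$ as $d\to0$. Hence $\lambda_c\sim p/d^2$, whatever the censoring rate.

If there is no censoring and no other effect, then $\mathcal I\le\log\cosh(d/2)$. At $\lambda=p/2$, formula (3.1) gives $Z(1)/Z(1/2)\approx1.135$. Two subgroups with a hazard ratio up to 2.7 are then merged. As $\tau\to\infty$, the ratio $Z(\tau)/Z(\tau/2)$ tends to $\sqrt2$. Any hazard ratio below $(1+\sqrt2)^2\approx5.8$ is therefore merged once $\tau$ is large enough.

**Example 2 (opposite biomarker effects).** In Theorem 4, take $\gamma_2=-\gamma_1$ and $\kappa^2<\log2$, so that $\mathcal I\le\kappa^2/2<\log\sqrt2$. The same model then shows three behaviours:

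- When $\lambda/p\to\infty$, the centres are consistent.
- When $\lambda/p$ is a large constant, the subgroups are recovered but their effects are inflated.
- When $\lambda/p$ is a small constant, the centres merge.

## 5. Discussion

The natural scale for the penalty is the number of biomarkers, including the inactive ones. The two failures have different sources. Merging comes from the dependence of the power mean on multiplicity. Inflation comes from shrinking without fusing: the proofs of Theorems 1, 3 and 4 also apply to the minimum penalty of He et al. (2023), with $\tau_l=\tau$. This suggests tuning $\lambda$ on a grid proportional to $p$ and refitting an ordinary Cox model on the estimated subgroups.

Our results concern the global maximizer under (C3), and an iterative algorithm may return a different solution. Theorems 2(b) and 4 assume no censoring. We have not treated bounded $p/m$, the case $\lambda/p\to0$, or the second DCAF penalty on treatment interactions.

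## Supplementary Materials

The partial likelihood depends on times only through their order, so we take $\lambda_0\equiv1$. The variable $U$ has no atoms, lies in $(0,1)$, and is uniform given $\delta=1$. The true parameter is $H_0=\log F^{-1}$. It belongs to $\mathcal H$, because $\log T$ given $\delta=1$ has a bounded density and a finite mean.

The function $\rho_\tau(y,\delta)$ is nonnegative, strictly convex in $y$, decreasing in $\tau$, and jointly continuous for $\tau\ge0$. Since $\rho_0(y,1)\ge|y|$,
$$\rho_\tau(y,1)\ge|y|-\tau/2.\tag{S.1}$$

### S1. Preliminary lemmas

**Lemma 1.** *(a) $\operatorname{Ent}$ is concave, and $\operatorname{Ent}(H)\le\log(2e\|H\|_1)$. If $\|H_r\|_1$ is bounded and $\operatorname{Ent}(H_r)$ is bounded below, then a subsequence converges to some $H\in\mathcal H$ at every continuity point of $H$, with $\limsup\operatorname{Ent}(H_r)\le\operatorname{Ent}(H)$.*

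*(b) The supremum in (2.2) is attained. Its value, and that of $\sup_HJ_\tau(H,a_z^\top v)$ for any $\tau\ge0$ and vectors $a_1,\dots,a_{K_0}$, is unchanged if $H$ is required to be bounded.*

*Proof.* (a) Concavity follows from that of the logarithm, and the inequality is the maximum entropy property of the Laplace law. The laws with quantile functions $H_r$ are tight, so a subsequence converges weakly. Their entropy equals the mean of $\log\{\pi(1+y^2)\}$ minus their Kullback–Leibler divergence from the Cauchy law. The first term converges by uniform integrability, and the divergence is weakly lower semicontinuous.

(b) Attainment follows from (a), (S.1) and Fatou's lemma. Given $H$, keep it on $[\varepsilon,1-\varepsilon]$ and continue it outside with derivative $\min(H',1)$. The resulting bounded function $H_\varepsilon$ lies between $H(1/2)$ and $H$. By convexity of $\rho_\tau$ and dominated convergence, both the entropy and every finite expected loss converge as $\varepsilon\to0$. ∎

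**Lemma 2.** *(a) For $\eta=a_z^\top v$, we have $J_0(H,\eta)\le J^\circ$, with equality only if $\eta-S$ is almost surely constant.*

*(b) Let $\mathcal M$ be a linear space of such predictors, and let $(H_*,\eta_*)$ maximize $J_0$ on $\mathcal H\times\mathcal M$, with value $J_*$. Put $y_*=H_*(U)+\eta_*$, $w_*=e^{y_*}$ and $r_*=\delta-w_*$, and suppose $Ew_*^3<\infty$. Then*
$$J_*+\frac\tau2Er_*^2-\frac{\tau^2e^\tau}2E(w_*r_*^2)\le J_\tau(H_*,\eta_*)\le\sup_{\mathcal H\times\mathcal M}J_\tau\le J_*+\frac\tau2Er_*^2 .$$

*Proof.* (a) Let $\Lambda=\exp(H\circ F)$, $\mu(t)=\Lambda'(t)e^\eta$ and $\mu_0=e^S$. Using $\Lambda(t)\ge\int_0^t\Lambda'$ and the compensator of the event process,
$$J_0(H,\eta)-J^\circ\le E\int_0^{\tilde T}\{\mu_0\log(\mu/\mu_0)-\mu+\mu_0\}\,dt\le0 .$$
Equality forces $\Lambda'(t)=e^{S-\eta}$ for almost all $t$ in the observable range and almost all $(v,z)$. Both sides are then constant.

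(b) Take $H$ bounded and $\eta\in\mathcal M$, and let $y=H(U)+\eta$. Move from $(H_*,\eta_*)$ toward $(H,\eta)$. Optimality, concavity of $\operatorname{Ent}$, and monotone convergence of the difference quotients of $\rho_0$ give
$$\bar\delta\{\operatorname{Ent}(H)-\operatorname{Ent}(H_*)\}\le-E\{r_*(y-y_*)\}.$$
Bounding $\rho_0$ below by its tangent at $y_*$ and minimizing over $b$ gives
$$\rho_\tau(y,\delta)\ge\rho_0(y_*,\delta)-r_*(y-y_*)-\tau r_*^2/2 .$$
These two inequalities and Lemma 1(b) prove the upper bound. For the lower bound, insert $b=\tau r_*\le\tau$ in the definition of $\rho_\tau(y_*,\delta)$ and use $e^b-1-b\le e^\tau b^2/2$. ∎

**Lemma 3.** *Let $K=K_0$, $\tau_r\to0$ and $\alpha^r\to\alpha$. If $V_{\tau_r}(\alpha^r)\ge J^\circ$ for all $r$, then $\alpha$ equals $(\beta_1,\dots,\beta_K)$ up to relabelling and a common intercept.*

*Proof.* Choose an optimal $H_r$ and an optimal assignment $k\mapsto l(k)$ in (2.2). Along a subsequence the assignment is constant, and by (S.1) and Lemma 1(a), $H_r\to H$. Fatou's lemma gives $J_0(H,\alpha_{l(z)}^\top v)\ge J^\circ$.

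By Lemma 2(a) and the nonsingularity of $Evv^\top$, the differences $\alpha_{l(k)}-\beta_k$ all equal one multiple of the intercept vector. As the $\beta_k$ are distinct, $l$ is a permutation. ∎

### S2. Proof of Theorem 1

**Step 1: reduction to a deterministic statement.** Let $X_i$ be the $m\times(q+p)$ design matrix of cluster $i$. Let $\hat P_i$ be its empirical law of $(\tilde T,\delta,v)$, and let $P_k$ be the corresponding population law in subgroup $k$. In probability,
$$\max_i\|p^{-1}X_iX_i^\top-I_m\|\to0,\qquad\frac1n\sum_id_{BL}(\hat P_i,P_{z_i})\to0,\qquad\frac1N\sum_{i,j}e^{2R\|v_{ij}\|}\to Ee^{2R\|v\|},\tag{S.2}$$
where $d_{BL}$ is the bounded Lipschitz distance.

For the first limit, let $\Xi_i$ be the inactive block of $X_i$. By Vershynin (2018, Theorem 4.6.1), $\|p^{-1}\Xi_i\Xi_i^\top-I_m\|\le C\max(\varepsilon,\varepsilon^2)$ with probability at least $1-2e^{-t^2}$, where $\varepsilon=(\sqrt m+t)/\sqrt p$. A union bound and $\max_i\sum_j\|v_{ij}\|^2=O_p(m+\log n)$ complete the argument. The second limit holds in mean because $m\to\infty$, and the third is the law of large numbers.

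Passing to subsequences, we may assume that (S.2) holds almost surely, and we fix such an outcome. We shall prove that
$$\limsup V_N(\alpha^N)\le V_\tau(\alpha)\ \text{ whenever }\alpha^N\to\alpha,\qquad\liminf V_N(\alpha)\ge V_\tau(\alpha).\tag{S.3}$$
These inequalities give pointwise convergence, and show that every limit point of $\hat\alpha$ maximizes $V_\tau$. By a diagonal argument they also show that $V_\tau$ is upper semicontinuous. The theorem follows.

**Step 2: profiling the baseline.** Let $r(t)$ count the events up to time $t$. By (S.2), $D/N\to\bar\delta$ and $r(t)/D\to F(t)$ uniformly. Write $h_1<\dots<h_D$ for the log cumulative baseline hazard at the ordered event times. Put $h_{ij}=h_{r(\tilde T_{ij})}$, with $h_0=-\infty$. Patients censored before the first event contribute zero loss.

Maximizing over each jump of the cumulative hazard, as in Johansen (1983), gives
$$NV_N(\alpha)=\max_{h,\theta}\Big[\sum_{r=2}^D\log\{D(1-e^{h_{r-1}-h_r})\}-\sum_{i,j}\rho_0(h_{ij}+\theta_i^\top x_{ij},\delta_{ij})-\lambda\sum_iM(\theta_i;\alpha)\Big].\tag{S.4}$$

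**Step 3: the upper bound.** We may assume that $V_N(\alpha^N)$ is bounded below. Take maximizers in (S.4), and let $H_N$ interpolate the points $((r-1)/(D-1),h_r)$ linearly. The first sum in (S.4) is at most $(D-1)\operatorname{Ent}(H_N)+1$, and $(D-1)\|H_N\|_1\le\sum_r|h_r|$.

Let $l(i)$ index the centre nearest to $\theta_i$, let $d_i$ be the distance to it, and put $b_i=X_i(\theta_i-\alpha^N_{l(i)})$. Uniformly in $i$,
$$M(\theta_i;\alpha^N)\ge d_i^2,\qquad\|b_i\|^2\le\{1+o(1)\}\,p\,d_i^2 .$$
Half of the penalty of cluster $i$ is therefore eventually at least $\|b_i\|^2/(8\tau)$. Applying (S.1) with $4\tau$ in place of $\tau$ gives
$$V_N(\alpha^N)\le\frac{D-1}N\{\operatorname{Ent}(H_N)-\|H_N\|_1\}-\frac\lambda{2N}\sum_id_i^2+O(1).$$
By Lemma 1(a), $\|H_N\|_1$ is bounded, $\operatorname{Ent}(H_N)$ is bounded below, and $n^{-1}\sum_id_i^2=O(m/p)$. Pass to a subsequence on which $H_N\to H$ as in that lemma.

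Call cluster $i$ regular if $d_i\le(m/p)^{1/4}$. All but a vanishing proportion of the clusters are regular. For a regular cluster with $l(i)=l$, the centres that do not converge to $\alpha_l$ stay a fixed distance away. Hence, uniformly,
$$\sum_{l'}\|\theta_i-\alpha^N_{l'}\|^{2s}\le\nu_l\,d_i^{2s}+O(1),\qquad\text{so}\qquad\lambda M(\theta_i;\alpha^N)\ge\{1-o(1)\}\frac{\|b_i\|^2}{2\tau_l}.$$
Here $\nu_l$ and $\tau_l$ refer to the limit $\alpha$. The loss plus penalty of this cluster is thus at least
$$\sum_j\rho_{\{1+o(1)\}\tau_l}(h_{ij}+v_{ij}^\top\alpha_l^N,\delta_{ij}).$$
We discard the nonnegative contributions of the other clusters.

Along a further subsequence, the proportion of clusters that are regular with $z_i=k$ and $l(i)=l$ tends to some $q_{kl}$, where $\sum_lq_{kl}=\pi_k$. By (S.2), the sum of $\hat P_i/n$ over these clusters converges weakly to $q_{kl}P_k$, although the assignment depends on the data.

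Moreover, $h_{r(t_N)}\to H\{F(t)\}$ whenever $t_N\to t$ and $F(t)\in(0,1)$ is a continuity point of $H$. Such $t$ have full probability. The extended continuous mapping theorem and Fatou's lemma give
$$\limsup V_N(\alpha^N)\le\bar\delta\operatorname{Ent}(H)-\sum_{k,l}q_{kl}E_k\rho_{\tau_l}\{H(U)+\alpha_l^\top v,\delta\}\le V_\tau(\alpha).\tag{S.5}$$

**Step 4: the lower bound.** Fix a bounded $H\in\mathcal H$ and an assignment $l(k)$. Set $h_r=D\int_{(r-1)/D}^{r/D}H$. Then $D(h_r-h_{r-1})\ge\int k_rH'$, where $k_r$ is the triangular density centred at $(r-1)/D$ with half-width $1/D$.

The function $\phi_D(x)=\log\{D(1-e^{-x/D})\}$ is increasing and concave, and it increases to $\log x$ as $D\to\infty$. By Jensen's inequality, the first sum in (S.4), divided by $D$, is at least
$$\int\omega_D\,\phi_D(H'),\qquad\omega_D=\frac1D\sum_{r=2}^Dk_r .$$
We have $0\le\omega_D\le1$, $\omega_D\to1$, and $\min(\log x,0)-1\le\phi_D(x)\le\log x$. The integral therefore tends to $\operatorname{Ent}(H)$.

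For cluster $i$, put $l=l(z_i)$. Let $b_{ij}$ attain the minimum defining $\rho_{\tau_l}(h_{ij}+\alpha_l^\top v_{ij},\delta_{ij})$, with $b_{ij}=0$ if $h_{ij}=-\infty$. Choose
$$\theta_i=\alpha_l+X_i^\top(X_iX_i^\top)^{-1}b_i .$$
Since $M(\theta_i;\alpha)\le(\nu_l/K)^{1/s}\|\theta_i-\alpha_l\|^2$, the penalty is at most $\{1+o(1)\}\|b_i\|^2/(2\tau_l)$.

The total loss plus penalty is thus at most $1+o(1)$ times the sum of the $\rho_{\tau_l}$ terms. These terms are $O(e^{R\|v_{ij}\|})$, so by (S.2) their average converges to its expectation. Lemma 1(b) now gives the second inequality in (S.3). ∎

### S3. Proof of Theorem 2

(a) Let $\tau\to0$ and $\beta_1,\beta_2\to\beta$. First apply Lemma 2(b) to the subgroup-specific predictors $a_z^\top v$. By Lemma 2(a), the truth maximizes $J_0$. Its fitted value $w=\tilde Te^S$ is bounded by a unit exponential variable, and the martingale variance identity gives $E(\delta-w)^2=\bar\delta$. Distinct centres have $\tau_l=2^{1/s}\tau$, and the truth lies in $\mathcal A$. Therefore
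$$\sup_{\alpha_1\ne\alpha_2}V_\tau=J^\circ+\tfrac12\bar\delta\,2^{1/s}\tau+O(\tau^2).\tag{S.6}$$

Next consider the pooled predictors $a^\top v$. Pointwise maximization shows that the best cumulative baseline hazard for a given $a$ has derivative
$$\Lambda_a'(t)=\frac{E\{e^SI(\tilde T\ge t)\}}{E\{e^{a^\top v}I(\tilde T\ge t)\}}.$$
The resulting profile is the population log partial likelihood (Struthers and Kalbfleisch, 1986). Fix the intercept of $a$ at that of $\beta$. Up to a constant, the profile is concave and converges pointwise to a strictly concave function maximized at $\beta$. Its maximizer $a_*$ therefore exists eventually and tends to $\beta$.

Because $v$ is bounded, $\|a_*^\top v-S\|_\infty\to0$. The formula for $\Lambda_a'$ then gives $w_*/w\to1$ uniformly. Thus $Er_*^2=\bar\delta+o(1)$ and $E(w_*r_*^2)=O(1)$. Equal centres have $\tau_l=\tau$, so Lemma 2(b) gives
$$\sup_{\alpha_1=\alpha_2}V_\tau=J^\circ-\Gamma+\tfrac12\bar\delta\tau+o(\tau).\tag{S.7}$$
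The difference between (S.6) and (S.7) is $\Gamma-\Gamma_c+o(\tau)$. Since $\bar\delta$ stays away from zero, (a) follows.

(b) Write $\rho_\tau(y)=\rho_\tau(y,1)$. Let $W$ be the inverse of the increasing map $w\mapsto\log w+\tau(w-1)$. Solving for the minimizing $b$ gives, with $w=W(y)$,
$$\rho_\tau(y)=w-\log w+\frac\tau2(w-1)^2,\qquad\rho_\tau'(y)=w-1,\qquad0<\rho_\tau''<1/\tau.\tag{S.8}$$
Consequently,
$$\int e^{-\rho_\tau(y)}dy=\int_0^\infty(1+\tau w)\,e^{-w-\tau(w-1)^2/2}\,dw,$$
which equals (3.1) after completing the square.

Since $H\circ F$ is strictly increasing, $\operatorname{Ent}(H)-\mathcal I$ is the conditional differential entropy of $H(U)$ given $(v,z)$. That entropy is unchanged by adding a function of $(v,z)$. Gibbs' inequality therefore gives
$$J_\tau(H,\eta)\le\mathcal I+\log Z(\tau).$$
Every configuration of distinct centres thus has value at most $\mathcal I+\log Z(K^{1/s}\tau)$. Placing all centres at zero, with $H$ the quantile function of $e^{-\rho_\tau}/Z(\tau)$, gives the value $\log Z(\tau)$. This proves the first assertion.

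Finally, for any $\mu>0$, $\mathcal I$ is at most the mean Kullback–Leibler divergence of $\mathrm{Exp}(e^S)$ from $\mathrm{Exp}(\mu)$. This mean is $E(S-\log\mu+\mu e^{-S}-1)$. Take $\mu=1/Ee^{-S}$. ∎

### S4. Proof of Theorem 3

Work on a subsequence where (S.2) holds and $\hat\alpha\to\alpha$. Step 4 of S2, with the true centres and $\theta_i=\beta_{z_i}$, incurs no penalty and gives $\liminf V_N(\hat\alpha)\ge J^\circ$.

For each $\tau>0$, eventually $\lambda\ge p/(2\tau)$, and $V_N$ decreases in $\lambda$. By (S.3), $V_\tau(\alpha)\ge J^\circ$ for every $\tau>0$. Lemma 3 completes the proof. ∎

### S5. Proof of Theorem 4

Write $\sigma=K^{1/s}\tau$ and $\rho=\rho_\sigma$, and let $W$ be as in (S.8) with $\sigma$ in place of $\tau$. In every subgroup,
$$Y=\log T=\epsilon-S,$$
where $S\sim N(0,\kappa^2)$ and $\epsilon$ is independent of $S$ with density $f_0(y)=\exp(y-e^y)$.

**Step 1: reduction to one coefficient.** Define the concave function
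$$\ell(a)=\max_HJ_\sigma(H,aS),\qquad a\in\mathbb R .$$
Given $U$, the variable $S$ is nondegenerate. Hence $E|H(U)+aS|$ is at least a positive constant times $\|H\|_1+|a|$. By (S.1) and Lemma 1(a), the joint maximum over $(H,a)$ is attained. Strict convexity of $\rho$ shows that its second coordinate is unique, and we call it $c$.

Consider distinct centres and any weights $q_{kl}\ge0$ with $\sum_lq_{kl}=\pi_k$. Decompose $\alpha_l=(t_l,\,a_{kl}\gamma_k+\gamma_{kl}^\perp)$ with $\gamma_{kl}^\perp$ orthogonal to $\gamma_k$. In subgroup $k$, the variable $u^\top\gamma_{kl}^\perp$ is centred and independent of $(U,S)$, as in the argument of Li and Duan (1989). Two applications of Jensen's inequality give
$$\sum_{k,l}q_{kl}E_k\rho\{H(U)+\alpha_l^\top v\}\ge E\rho\{H(U)+\bar t+\bar aS\},$$
where $\bar t$ and $\bar a$ are the $q$-weighted means. Equality, when the terms are finite, requires $\alpha_l=(\bar t,\bar a\gamma_k)$ whenever $q_{kl}>0$.

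Thus distinct centres have $V_\tau\le\ell(c)$, with equality exactly at the configurations $(t,c\gamma_k)$. Once we know that $c>1$, these configurations have distinct centres, and (b) follows.

**Step 2: the Euler equation at $a=1$.** Let $H$ attain $\ell(1)$. Put $G(y)=H\{F(e^y)\}$ and $\zeta=G(Y)+S$, and let $f$ be the density of $Y$. Up to a constant, $\operatorname{Ent}(H)=E\log G'(Y)$. Since $\rho'^2\le2\rho/\sigma$, the variable $\rho'(\zeta)$ is square integrable.

Adding constants to $G$ shows that $E\rho'(\zeta)=0$. Next replace the measure $dG$ by $(1+t\psi)\,dG$, with $\psi$ bounded and compactly supported. Differentiating at $t=0$ gives
$$B\,dG=f\,dy,\qquad B(y)=E\{\rho'(\zeta)I(Y\ge y)\}.$$
The function $B$ is locally Lipschitz. It cannot vanish, since $G'=f/B$ would then fail to be locally integrable. So $B>0$, and $G$ is continuously differentiable with $G'=f/B$.

Put $g(y)=G(y)-y$ and $A=f-B=f(1-1/G')$. Then $A$ has the sign of $g'$ and vanishes at $\pm\infty$. We have $f'(y)=-f(y)E(e^\epsilon-1\mid Y=y)$, and $\zeta=\epsilon+g(Y)$. Therefore
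$$A'(y)=f(y)\,\Psi\{y,g(y)\},\qquad\Psi(y,x)=E\{W(\epsilon+x)-e^\epsilon\mid Y=y\}.\tag{S.9}$$

**Step 3: a maximum principle.** The function $\Psi(y,x)$ increases in $x$. For fixed $x$, the quantity $W(\epsilon+x)-e^\epsilon$ has the sign of $x-\sigma(e^\epsilon-1)$. It is therefore either always negative or changes sign once, from positive to negative.

The conditional density of $\epsilon$ given $Y=y$ is proportional to $f_0(\epsilon)\exp\{-(\epsilon-y)^2/(2\kappa^2)\}$. This family has a strictly increasing likelihood ratio. Comparing that ratio with its value at the sign change, which is the single-crossing argument of Karlin (1968), gives
$$y_1<y_2\ \text{ and }\ \Psi(y_1,x)\le0\quad\Longrightarrow\quad\Psi(y_2,x)<0.\tag{S.10}$$

Suppose that $A$ is negative somewhere. On a connected component of $\{A<0\}$, the function $g$ decreases and $A$ tends to zero at both ends. The component thus contains points $y_1<y_2$ with $A'(y_1)<0<A'(y_2)$. But (S.9) and (S.10) give
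$$\Psi\{y_2,g(y_2)\}\le\Psi\{y_2,g(y_1)\}<0,$$
which contradicts $A'(y_2)>0$.

Hence $g$ is nondecreasing. It is not constant, since otherwise $A\equiv0$ and $\Psi(\cdot,g)\equiv0$, contrary to (S.10).

For each $\epsilon$, the function $S\mapsto W\{\epsilon+g(\epsilon-S)\}$ is therefore nonincreasing and nonconstant. Since $ES=0$,
$$\frac{\partial}{\partial a}J_\sigma(H,aS)\Big|_{a=1}=-E\big[S\,W\{\epsilon+g(\epsilon-S)\}\big]>0 .$$
So $\ell(a)>\ell(1)$ for $a$ slightly above 1, and concavity gives $c>1$.

**Step 4: small and large $\tau$.** Suppose $c\ge c_1>1$ along a sequence $\tau\to0$. We may assume that $c_1\kappa<R$. Then
$$V_\tau(c_1\beta_1,\dots,c_1\beta_K)\ge\ell(c_1)\ge\ell(1)\ge J^\circ,$$
contrary to Lemma 3. Hence $c\to1$ as $\tau\to0$.

Since $\max V_\tau\ge J^\circ$, Lemma 3 also shows that all maximizers have distinct centres when $\tau$ is small. At a limit point of $\hat\alpha$, both inequalities in (S.5) are equalities. The equality case in Step 1 then forces $q_{kl}=0$ unless $l$ is the centre of subgroup $k$. This proves (c).

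Finally, (S.8) shows that $\ell(a)+\kappa^2a^2/(2\sigma)$ is a supremum of convex functions, and is hence convex. As $\ell$ is also concave, $\ell'$ exists and is Lipschitz with constant $\kappa^2/\sigma$. Thus $c\ge\sigma\ell'(0)/\kappa^2$.

At $a=0$, the optimal $H$ is the quantile function of $e^{-\rho}/Z(\sigma)$. It follows that $\ell'(0)=-E[S\{w_\sigma(U)-1\}]$, where $w_\sigma$ is the quantile function of the density proportional to $(1+\sigma w)e^{-w-\sigma(w-1)^2/2}$ on $(0,\infty)$. From this density, $\sqrt\sigma\,(w_\sigma-1)\to\Phi^{-1}$ in $L^2$ as $\sigma\to\infty$. Hence
$$\liminf_{\sigma\to\infty}\frac{c}{\sqrt\sigma}\ge-\frac{E\{S\,\Phi^{-1}(U)\}}{\kappa^2}>0,$$
because $U$ decreases strictly in $S$ for fixed $\epsilon$. This completes the proof of (a). ∎
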